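\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bb}{\boldsymbol{\beta}}
\DeclareMathOperator*{\argmax}{argmax}

\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Sparse projections onto the hyperplane: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kyrillidis, Becker, Cevher and Koch showed that a greedy algorithm finds a nearest $k$-sparse vector with a prescribed coordinate sum. We give a short, self-contained proof of their theorem. When the objective is written as a sum over pairs of selected coordinates, exchanging the greedy choice into an optimal support is justified by one inequality whose terms are all non-negative. The same inequality covers every step of the algorithm and every value of the prescribed sum.
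\end{abstract}

\section{Introduction}
Fix a vector $\w\in\R^p$, an integer $1\le k\le p$ and a real number $\lambda$. Let $\Sigma_k$ be the set of vectors in $\R^p$ with at most $k$ non-zero entries. \citet{KBCK} posed two projection problems.

\begin{problem}[Simplex]\label{prob:simplex}
For $\lambda\ge0$, minimize $\|\bb-\w\|_2$ over $\bb\in\Sigma_k\cap\Delta_\lambda^+$, where $\Delta_\lambda^+=\{\bb:\beta_i\ge0,\ \sum_i\beta_i=\lambda\}$.
\end{problem}

\begin{problem}[Hyperplane]\label{prob:hyper}
Minimize $\|\bb-\w\|_2$ over $\bb\in\Sigma_k\cap\Delta_\lambda$, where $\Delta_\lambda=\{\bb:\sum_i\beta_i=\lambda\}$.
\end{problem}

They solved both exactly, in quasilinear time, with greedy algorithms called GSSP and GSHP. The correctness of GSSP follows by swapping two coordinates. The correctness of GSHP is their main theorem, and it has since been used in subspace clustering \citep{PFB} and in explaining model predictions \citep{KLT}.

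\emph{We derive the correctness of GSHP from one exchange inequality, valid for all $k$ and $\lambda$.}

Our starting point is the original proof, which is the only proof of the full theorem that we know of. We keep its exchange: a greedy index missing from an optimal support replaces the nearest member of that support not yet selected. The original justifies this exchange in four stages: a telescoping identity in running means, a three-case analysis of where the mean of the retained entries lies, a separate argument for the first index, and a reduction of general $\lambda$ to a constrained problem with $\lambda=0$. We replace the telescoping identity by Lagrange's classical identity. The mean of the retained entries then never appears, and the other three stages collapse into inequality \eqref{eq:exchange}.

Two later works describe the shape of an optimal support. For sparse projections onto permutation-symmetric closed convex sets, \citet{BH} show that one may take the $j$ largest and $k-j$ smallest entries for some $j$. This yields another algorithm, which tries every $j$, but it does not say that GSHP finds the right one. \citet[Section~3.1]{CCGV} maximize the sum of squared pairwise distances over subsets of a given size; on the line, this is our objective with $\lambda=0$. They obtain the same shape and then state the greedy rule, without a separate argument that optimal sets of consecutive sizes are nested. We use neither result.

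\paragraph{Notation:} Index sets are subsets of $\{1,\dots,p\}$, and a \emph{$k$-set} is an index set with exactly $k$ elements. A vector is \emph{supported in} $S$ if it vanishes outside $S$; it may also vanish at some indices of $S$. A sum over $\{i,j\}\subseteq S$ runs over unordered pairs of distinct indices. Empty sums are zero.

\section{Preliminaries}
\paragraph{Basic definitions:} We first record the solution of Problem~\ref{prob:hyper} when the support is prescribed.

\begin{definition}[Projection on a fixed support]
For a non-empty index set $S$, put
\[
\tau_S=\frac1{|S|}\Big(\sum_{i\in S}w_i-\lambda\Big),
\]
and let $\bb^S$ have entries $w_i-\tau_S$ for $i\in S$ and $0$ for $i\notin S$.
\end{definition}

Among the vectors $\bb\in\Delta_\lambda$ supported in $S$, the nearest to $\w$ is $\bb^S$. Indeed, each such $\bb$ has $\sum_{i\in S}(w_i-\beta_i)=|S|\tau_S$. The Cauchy--Schwarz inequality then gives $\sum_{i\in S}(w_i-\beta_i)^2\ge|S|\tau_S^2$, and $\bb^S$ attains this bound.

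\section{Underlying discrete problem}
For any index set $S$, define
\begin{equation}\label{eq:G}
G(S)=2\lambda\sum_{i\in S}w_i+\sum_{\{i,j\}\subseteq S}(w_i-w_j)^2 .
\end{equation}
If $S$ is a $k$-set, expanding the squares shows that the second sum equals $k\sum_{i\in S}w_i^2-(\sum_{i\in S}w_i)^2$; this is Lagrange's identity. Hence
\begin{equation}\label{eq:distance}
k\,\|\bb^S-\w\|_2^2=k\sum_{i\notin S}w_i^2+\Big(\sum_{i\in S}w_i-\lambda\Big)^2=k\,\|\w\|_2^2+\lambda^2-G(S).
\end{equation}
Every vector in $\Sigma_k$ is supported in some $k$-set. Therefore $\bb^S$ solves Problem~\ref{prob:hyper} whenever $S$ maximizes $G$ among the $k$-sets. We call such a $k$-set \emph{optimal}.

\section{Greedy projections onto $\Delta_\lambda^+$ and $\Delta_\lambda$}
Algorithms~\ref{alg:gssp} and~\ref{alg:gshp} restate the greedy selector and simplex projector (GSSP) and the greedy selector and hyperplane projector (GSHP) of \citet{KBCK}.

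\begin{algorithm}[ht]
\caption{GSSP}\label{alg:gssp}
\begin{algorithmic}[1]
\STATE Let $A$ consist of the indices of $k$ largest entries of $\w$ (by signed value).
\STATE Return the nearest point to $\w$ among the vectors of $\Delta_\lambda^+$ supported in $A$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{GSHP}\label{alg:gshp}
\begin{algorithmic}[1]
\STATE Starting from $A=\emptyset$, add to $A$ an index $e\in\argmax_i\lambda w_i$.
\STATE While $|A|<k$, add to $A$ an index $e\in\argmax_{i\notin A}|w_i-\tau_A|$.
\STATE Return $\bb^A$.
\end{algorithmic}
\end{algorithm}

Both run in $O(p\log p)$ time. GSSP sorts $\w$ and then performs an ordinary projection onto a simplex in $\R^k$, which takes $O(k\log k)$ time \citep{DSSC}. In GSHP, the unused entry farthest from $\tau_A$ is a largest or a smallest unused entry. After one sort, each step therefore compares two candidates and updates a running sum.

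\section{Main results}
\begin{remark}[Ties]\label{rem:ties}
When $\lambda=0$, all indices tie in line 1 of GSHP, and we require that a largest or a smallest entry be chosen. The conventions of \citet{KBCK} meet this requirement, since they sort $\w$ in descending order and break ties lexicographically. Some such rule is necessary: for $k=2$ and $\lambda=0$, the vector $\w=(1,0,-1)$ is its own projection, and a run that starts at the middle entry misses it. All other ties may be broken arbitrarily.
\end{remark}

\subsection{Correctness of GSSP}
We include the simplex case for completeness. The swap used here is the one in \citet{KBCK}.

\begin{theorem}[\citealp{KBCK}, Theorem 1]\label{thm:gssp}
The output of GSSP is a minimizer in Problem~\ref{prob:simplex}.
\end{theorem}

\begin{proof}
Relabel so that $w_1\ge\dots\ge w_p$ and $A=\{1,\dots,k\}$, and let $\bb$ be feasible. If $i<j$ and $\beta_i<\beta_j$, swapping these entries preserves feasibility and lowers $\|\bb-\w\|_2^2$ by $2(w_i-w_j)(\beta_j-\beta_i)\ge0$. Finitely many such swaps sort $\bb$ in descending order. The sorted vector is non-negative and $k$-sparse, so it is supported in $A$. The output of GSSP is thus at least as close to $\w$ as $\bb$ is.
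\end{proof}

\subsection{Correctness of GSHP}
\begin{theorem}[\citealp{KBCK}, Theorem 2]\label{thm:gshp}
For all $\w\in\R^p$, $\lambda\in\R$ and $1\le k\le p$, the output of GSHP is a minimizer in Problem~\ref{prob:hyper}.
\end{theorem}

\begin{proof}
By \eqref{eq:G}, adding a new index $i$ to a set $A$ changes $G$ by $g_A(w_i)$, where
\[
g_A(x)=2\lambda x+\sum_{a\in A}(x-w_a)^2 .
\]
This equals $2\lambda x$ if $A$ is empty, and $|A|(x-\tau_A)^2$ plus a term independent of $x$ otherwise. So, with Remark~\ref{rem:ties}, every index $e$ that GSHP adds to its current set $A$ has two properties:
\begin{itemize}
\item[(a)] $g_A(w_e)\ge g_A(w_i)$ for all $i\notin A$;
\item[(b)] $w_e$ is the largest or the smallest of the values $w_i$, $i\notin A$.
\end{itemize}

We show by induction that $A$ always lies in an optimal $k$-set. This is clear for $A=\emptyset$. Suppose that $A$ lies in an optimal $k$-set $T$, and that the next index $e$ is not in $T$. Since $|A|<k$, we can choose $f\in T\setminus A$ with $w_f$ nearest to $w_e$. Write $B=T\setminus(A\cup\{f\})$ and $T'=A\cup B\cup\{e\}$. Then
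\begin{equation}\label{eq:exchange}
G(T')-G(T)=\big[g_A(w_e)-g_A(w_f)\big]+\sum_{b\in B}\big[(w_e-w_b)^2-(w_f-w_b)^2\big]\ \ge\ 0 .
\end{equation}
The first bracket is non-negative by (a). The others are non-negative because, by (b) and the choice of $f$, the value $w_f$ lies weakly between $w_e$ and $w_b$. Hence $T'$ is an optimal $k$-set containing $A\cup\{e\}$, which completes the induction.

At termination $|A|=k$, so $A$ itself is optimal, and $\bb^A$ solves Problem~\ref{prob:hyper} by \eqref{eq:distance}.
\end{proof}

\section{Application: Dispersion on the line}
\paragraph{Problem:} The proof of Theorem~\ref{thm:gshp} applies beyond quadratic objectives. Let $h:\R\to\R$ be convex, and let $\varphi:[0,\infty)\to\R$ be convex and non-decreasing. We seek a $k$-set maximizing
\[
H(S)=\sum_{i\in S}h(w_i)+\sum_{\{i,j\}\subseteq S}\varphi(|w_i-w_j|).
\]
With $h=0$, the choice $\varphi(t)=t^2$ gives the one-dimensional problem of \citet{CCGV}. The choice $\varphi(t)=t$ gives maximum average dispersion on the line, which \citet{RRT} solved in polynomial time.

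\begin{proposition}
Start from $A=\emptyset$. At each step, compare a largest and a smallest unused entry, and add the index that gives the greater value of $H$, breaking ties arbitrarily. After $k$ steps, $A$ maximizes $H$ among the $k$-sets.
\end{proposition}

\begin{proof}
The gain is now $g_A(x)=h(x)+\sum_{a\in A}\varphi(|x-w_a|)$. It is convex, so its maximum over the unused entries is attained at a largest or a smallest one. Thus (a) and (b) hold at every step. In \eqref{eq:exchange}, with $H$ in place of $G$, the bracket for $b$ becomes $\varphi(|w_e-w_b|)-\varphi(|w_f-w_b|)$. This is non-negative because $\varphi$ is non-decreasing, and the rest of the induction is unchanged.
\end{proof}

\section{Conclusions}
GSHP is the ordinary greedy algorithm for the pairwise objective \eqref{eq:G}, and its initialization is the greedy step from the empty set. Its exactness rests on two facts. Against the entries already selected, the new entry does at least as well as the one it replaces because it was chosen greedily. Against the remaining entries of an optimal support, it does at least as well because it is extreme.

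\end{document}
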